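\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\fo}{\phi}
\newcommand{\RR}{{\mathbb{R}}}

\title{Subquadratic linear programs for 2SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a compact linear program with $O(n^{4/3}\log^{10}n)$ variables and constraints that
decides every 2SAT formula on $n$ variables, the formula entering only through the objective function.
This improves the $O(n^3)$ bound of Avis and Tiwary, and the program is asymptotically smaller than
the number of clauses that a formula may have. Every optimum solution displays a satisfying assignment
or a refutation in fixed coordinates. The objective is an affine function of the formula, with integer
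coefficients of $O(n^{2/3}\log n)$ bits, and for such objectives the size is optimal up to a
polylogarithmic factor. We also obtain smaller linear programs for stable and perfect matchings.
\end{abstract}

\section{Introduction}
\label{intro}

A 2SAT formula $\fo$ on the boolean variables $x_1,\dots,x_n$, $n\ge2$, is a set of clauses $u\vee v$,
where $u$ and $v$ are literals. We allow $v=u$ but not $v=\bar u$. The problem is to decide whether some
truth assignment satisfies all of the clauses, and Aspvall et al.~\cite{APT79} solved it in linear time.
There are $\Theta(n^2)$ possible clauses, and $y^\fo$ will denote the 0/1 vector that records which of them
occur in $\fo$.

Avis and Tiwary~\cite{AT17} studied how to decide 2SAT with one linear program
$\max\{c_\fo^Ty: Ay\le b\}$ in which $A$ and $b$ depend only on $n$. The {\em size} of this LP is
its number of variables plus its number of constraints. They call the LP {\em compact} if
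(a) its size is polynomial in $n$,
(b) the objective $c_\fo$ can be computed from $\fo$ in $O(\log n)$ space, and
(c) satisfiability can be decided from the optimum solution in $O(\log n)$ space.
We call the objective {\em affine} if $c_\fo$ is an affine function of $y^\fo$.

The convex hull $Q_n$ of the pairs $(y^\fo,x)$ in which $x$ satisfies $\fo$ has superpolynomial extension
complexity~\cite{AT15,AT17}. Nevertheless, the main theorem of~\cite{AT17} provides a compact LP of size $O(n^3)$,
a multicommodity flow problem with an affine objective. We know of no better bound stated for 2SAT.
The compiler of Avis et al.~\cite{ABTW}, developed further in~\cite{AB20,KB25}, gives size $O(n^4\log n)$.
A boolean circuit can be turned into an LP of proportional size (see~\cite{ABTW}), so fast matrix
multiplication, with exponent $\omega$, gives size $n^{\omega+o(1)}$. Each of these methods spends a variable on
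every possible clause, so none of them can go below $n^2$.

In this paper we reach size $O(n^{4/3}\log^{10}n)$ with an affine objective. Many clauses are packed
into each coefficient of $c_\fo$, and the dual LP searches the implication graph while unpacking only a
small part of it. The constraints are generated by a polynomial time procedure, and their entries
have polynomially many bits. So it is the size in the sense of~\cite{AT17} that becomes subquadratic, and not
the total encoding length. We prove that long objective coefficients are unavoidable here. We also give a closed
form LP of size $O(n^2)$ that has small coefficients and a totally unimodular matrix.

Several ingredients come from earlier work. Heath et al.~\cite{HKO23} and Heath~\cite{He23} simulate
random access machines by cyclic circuits with polylogarithmic overhead. We use their design, a read-once
memory behind a routing network. On its own it would still leave a size of at least $n^2$.
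Hertrich and Loho~\cite{HL24} and Kolman et al.~\cite{KKT26} use pairs of LPs to carry out piecewise linear
computations on the objective vector. Cheriyan and Mehlhorn~\cite{CM96} perform depth-first search on an
adjacency matrix packed into $\lambda$-bit words in time $O(n\lambda+n^2/\lambda)$, which is
$O(n^{3/2})$ at best. We pass this bound by combining a Chinese remainder packing with short lists of
unvisited neighbours. Similar lists occur in the parallel algorithms of Spencer~\cite{Sp97}, and
Bhattacharya et al.~\cite{BSS22} treat a related load balancing problem by randomized methods.

Section~\ref{machines} shows how to turn a computation on long integers into an LP.
Section~\ref{2sat} contains the lower bounds and the main result, Theorem~\ref{main}.
Section~\ref{remarks} turns to the two matching problems raised in~\cite{AT17} and lists some questions that remain.

\section{Linear programs for addition machines}
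\label{machines}

An {\em addition machine} is a unit cost random access machine without multiplication. It has a fixed program,
a fixed number of registers, and memory cells $0,1,2,\dots$, all of which hold arbitrary integers. In one step
it can set a register to a constant or to the sum or difference of two registers, branch on whether a
register is positive, or load or store the cell whose number is in a register. The input $I_1,\dots,I_k$
is placed in cells $1,\dots,k$ and everything else starts at zero. The machine {\em runs within $T$} on this
input if $k<T$, it halts after at most $T$ steps, it uses only cells below $T$, and it leaves an integer in
$[0,2^T)$ in its first register. This integer is the {\em output}.

We will describe computations by {\em rules} of the form ``if $s_1=\epsilon_1,\dots,s_j=\epsilon_j$ then $F=0$'',
where the $s_i$ are variables, $\epsilon_i\in\{0,1\}$, and $F$ is an affine form with integer coefficients.
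Given an integer $H\ge2$, such a rule stands for the two inequalities
\[
\pm F~\le~H\Big(\sum_{i:\,\epsilon_i=0}s_i+\sum_{i:\,\epsilon_i=1}(1-s_i)\Big).
\]
A real solution of these inequalities that meets the premise also meets the conclusion. Conversely, a point
that obeys the rule satisfies the inequalities, provided that its $s_i$ are 0/1 valued and $|F|\le H$.
A boolean gate is expressed by one rule for each line of its truth table.

Our first task is to build a memory. A {\em slot of order $g$} consists of a flag variable, $g$ address
variables and a value variable. It {\em requests} $a$ if its flag is one and its address variables are
the binary digits of $a$. The following lemma is a polyhedral version of the networks of~\cite{He23,HKO23}.
The important point is that part (i) assumes nothing about the later slots, which may be fractional.

\begin{lem}
\label{memory}
For each $g\ge0$ there is a system $S_g$ of rules and equations, of size $O((g+1)^32^g)$, whose variables include
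$2^g$ slots of order $g$, numbered from zero, and cell variables $\gamma_0,\dots,\gamma_{2^g-1}$.
For any $k\ge0$ and any distinct integers $a_0,\dots,a_{k-1}$ in $[0,2^g)$ it has the following properties.
\begin{enumerate}[(i)]
\item In every real solution in which slot $j$ requests $a_j$ for all $j<k$, the value of slot $j$ is
$\gamma_{a_j}$ for all $j<k$.
\item Any choice of cell values in $[-H/2,H/2]$ extends to such a solution in which the slots $j\ge k$
are zero and all variables lie in $[-H/2,H/2]$.
\end{enumerate}
\end{lem}
\begin{proof}
The system $S_0$ is the single rule that if the flag is one then the value is $\gamma_0$. Let $g\ge1$.
For each $\sigma\in\{0,1\}$ we do the following. Take a copy $S^\sigma$ of $S_{g-1}$ whose cells are the
$\gamma_a$ for which $a$ has leading digit $\sigma$. Introduce {\em packets} $X_{i,j}$ for $0\le i\le g$ and
$0\le j<2^g$. A packet is a slot of order $g-1$ together with $g$ variables, the binary digits of
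its {\em rank}. Digits are numbered from the least significant one, which is digit zero. We impose four
kinds of constraints.
\begin{enumerate}[(1)]
\item A gate sets the flag of $X_{0,j}$ to one if slot $j$ has flag one and leading address digit $\sigma$,
and to zero otherwise. Equations copy the other address digits and the value of slot $j$ to $X_{0,j}$.
\item The rank of $X_{0,0}$ is zero. For $j\ge1$, $O(g)$ gates compute the rank of $X_{0,j}$ as the rank plus the flag of
$X_{0,j-1}$.
\item For $i<g$ and $\epsilon\in\{0,1\}$, let $j'$ be $j$ with digit $i$ replaced by $\epsilon$.
If $X_{i,j}$ has flag one and digit $i$ of its rank is $\epsilon$, then $X_{i+1,j'}=X_{i,j}$ in each coordinate.
\item For $j<2^{g-1}$, the slot part of $X_{g,j}$ equals slot $j$ of $S^\sigma$.
\end{enumerate}
This adds $O(g^22^g)$ to the size of two copies of $S_{g-1}$, which gives the size bound.

Let $j_0<\dots<j_{h-1}$ be the indices $j<k$ for which $a_j$ has leading digit $\sigma$.
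The addresses are distinct, so $h\le2^{g-1}$. In a solution as in (i), constraints (1) and (2) force
$X_{0,j_e}$ to have flag one and rank $e$. By (3) this packet is copied along a path whose position in layer $i$
has the $i$ low digits of $e$ and the remaining digits of $j_e$. The path ends at $X_{g,e}$.
By (4) the first $h$ slots of $S^\sigma$ make distinct requests, and (i) follows by induction.

For (ii), give slot $j<k$ the value $\gamma_{a_j}$, evaluate (1) and (2), copy the flagged packets along their
paths, and set all other packets with $i\ge1$ to zero. This is consistent because the paths are disjoint. Indeed, if paths
$e<e'$ met in layer $i$, then $2^i$ would divide $e'-e$, while $e'-e\le j_{e'}-j_e<2^i$.
All slots of $S^\sigma$ after the first $h$ are zero. By induction $S^\sigma$ has a solution with these requests and zero slots,
and by (i) its slot values agree with ours.
\end{proof}

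A polyhedron with $m$ inequalities has at most $2^m$ vertices, so an optimum vertex of a small LP cannot hold a copy of
a long input. We therefore run the computation in the dual, where the input is the right hand side.

\begin{pro}
\label{simulate}
Fix an addition machine. Given positive integers $k<T$ and $\beta$, one can construct in time polynomial in $T$ and $\beta$
an integer system $Ay\le b$ of size $O(T\log^4T)$ with the following property. If the machine runs within $T$
on an input with all $|I_i|<2^\beta$, then the LP with objective $c=(1,I_1,\dots,I_k,0,\dots,0)$ has an
optimum solution, and the last $T$ coordinates of every optimum solution are the binary digits of the output.
\end{pro}
\begin{proof}
We first pass to a machine that reads no cell twice, as in~\cite{He23}. Its steps are numbered $t=0,1,\dots$, and its
registers start with values of order at most $T$ that depend only on $k$ and $T$. It has no store instruction, but it can
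copy the current step number to a register. Cell $3i$ holds $I_i$ for $1\le i\le k$, cell $3t+1$ holds the content
of a fixed register $W$ at the start of step $t$, and all other cells hold zero. The machine loads cell $3t+1$
only after step $t$, and it never loads a cell $3t+2$. It writes a {\em record} of a few integers by moving them
into $W$ in consecutive steps, and a step number then serves as a positive pointer to the record.

The memory of the original machine is kept in a binary tree of records of depth $\lceil\log_2T\rceil$. A leaf holds the content of
a cell, an inner node holds two pointers, and the pointer zero stands for a subtree of zeros. To access a cell we
walk down from the root, obtaining the digits of the address by doubling and subtracting. At each inner node we read its record and
push the direction taken and the unused pointer on a stack, which is a linked list of records. After the
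load or store at the leaf we pop the stack and write a fresh copy of the whole path, from the bottom up.
The new root leads only to unread records, so no cell is ever read twice. The new machine starts by storing the
input in the tree, and it idles once it has the output. We run it for exactly $T'=O(T\log T)$ steps, where $T'\ge T$.
Let $a_t$ be the cell loaded in step $t$, or $3t+2$ if that step is not a load. These numbers are distinct
and less than $2^g$, the least power of two that is at least $3T'$.

Next we describe this computation by linear constraints. A {\em test} of an affine form $\xi$ consists of new variables
$\mu,\mu',s$ with
\[
\mu\ge0,\quad \mu\ge\xi,\quad \mu'\ge0,\quad \mu'\ge\xi-1,\quad s=\mu-\mu'.
\]
If $\xi$ is an integer and $\mu,\mu'$ are as small as these inequalities allow, then $s=1$ when $\xi>0$ and $s=0$ otherwise.
Successive tests extract the binary digits of a nonnegative integer $a$ of bounded length: digit $s_i$ results from testing
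$a-\sum_{j>i}2^js_j-2^i+1$.

Take the system $S_g$ and set the flags of its first $T'$ slots to one. For each $t\le T'$ introduce a {\em state}, which has
a variable for each register and an indicator variable for each line of the program. Equations fix state $0$. Further equations
set cell $3i$ to $I_i$ for $1\le i\le k$, cell $3t+1$ to register $W$ of state $t$ for $t<T'$, and the other cells to zero.
For $t=0,\dots,T'-1$ in turn we add:
\begin{itemize}
\item a test of each register of state $t$;
\item a variable $a_t$, and for each line a rule that sets $a_t$ when this line is the current one;
\item $g$ tests that extract the digits of $a_t$, which are equated with the address variables of slot $t$;
\item for each line, and for each outcome of the relevant test if the line is a branch, rules that set every
variable of state $t+1$. A load takes the value of slot $t$.
\end{itemize}
Then $T$ more tests extract the digits $o_0,\dots,o_{T-1}$ of the first register of state $T'$. Finally we add variables $\eta_i$ with
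\begin{equation}
\label{eta}
\eta_i\ge0,\qquad \eta_i\ge2o_i-1,
\end{equation}
and restrict all variables to $[-H,H]$. Call the resulting polytope $R$.

An arithmetic step at most doubles the largest absolute value present. So we can choose $H=2^{\beta+O(T')}$ such that, in the
true computation, the cells and all the variables and forms just introduced have absolute value at most $H/2$.
By Lemma~\ref{memory}(ii) the true computation then extends to a point $z^*\in R$, in which every $\mu$, $\mu'$ and $\eta_i$ is an integer and is as
small as its two lower bounds allow.

Let $\mu_1,\dots,\mu_J$ be the variables $\mu,\mu'$ of all tests, in the order in which they were introduced. We claim that if $z\in R$ agrees
with $z^*$ on $\mu_1,\dots,\mu_{j-1}$ then $\mu_j\ge\mu_j^*$, and that if it agrees on all $J$ of them then
$o_i=o_i^*$ for all $i$. Call a quantity {\em correct} if it is the same in $z$ and $z^*$. Suppose that states $0,\dots,t$ and the
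requests of the slots before $t$ are correct, as is the case for $t=0$. Then $a_t$ is correct. Each test of step $t$ is applied to a correct value
as long as the preceding $\mu_j$ are correct, and this gives the claimed inequalities for step $t$. If all $\mu_j$ of step $t$
are correct, then slot $t$ makes the correct request. By Lemma~\ref{memory}(i) its value is that of cell $a_t$. This is an
input, zero, or a register of an earlier state, and so it is correct. Hence state $t+1$ is correct. Induction on $t$,
followed by the same argument for the last $T$ tests, proves the claim.

Let $q$ be the number of variables and $D$ the largest absolute value of a coefficient of a variable. By Cramer's rule,
the coordinates of the vertices of $R$ have denominators at most $\Delta=(qD)^q$. Put $K=qH\Delta+1$ and
\[
d^Tz~=~\sum_{j=1}^JK^{J+1-j}\mu_j+\sum_{i=0}^{T-1}\eta_i .
\]
Let $z$ be a vertex of $R$. If $j$ is the first index with $\mu_j\ne\mu_j^*$, the claim gives $\mu_j-\mu_j^*\ge1/\Delta$, and so
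$d^Tz-d^Tz^*\ge K^{J+1-j}/\Delta-qHK^{J-j}>0$. If there is no such index then $\eta_i\ge\eta_i^*$ for all $i$.
Therefore $z^*$ minimizes $d^Tz$ over $R$.

It remains to dualize. Multiply every fixed constant term by a new variable $z_0$, replace each $I_i$ by a new variable $z_i$, and write the
equations as pairs of inequalities. The minimization problem and its dual become
\begin{gather*}
\min\{d^Tz:~Bz\ge0,~z_0=1,~z_1=I_1,\dots,z_k=I_k\},\\
\max\{u_0+I_1u_1+\dots+I_ku_k:~B^T\lambda+(u_0,\dots,u_k,0,\dots,0)^T=d,~\lambda\ge0\},
\end{gather*}
where $B$ and $d$ do not depend on the input. The second problem, with $y=(u,\lambda)$, is our LP. Its size is
$O(T'\log^3T')=O(T\log^4T)$, and it has an optimum solution by duality. The variable $\eta_i$ has cost one and occurs only in (\ref{eta}) and in
$-H\le\eta_i\le H$. Exactly one of these four inequalities is tight at $z^*$: the first of (\ref{eta}) if $o_i^*=0$, and the
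second if $o_i^*=1$. By complementary slackness, in every optimum $y$ the tight one has multiplier one and the others have
multiplier zero. So the multiplier of $\eta_i\ge2o_i-1$ equals $o_i^*$, and we list these $T$ multipliers last.
\end{proof}

Reducing a $\beta$-bit number modulo a small prime by long division takes an addition machine about $\beta$ steps. The next lemma shows that
many reductions, of unrelated numbers, can share this cost. It uses the product and remainder trees of Borodin and Moenck~\cite{BM74}.

\begin{lem}
\label{residues}
Given integers $w_1,\dots,w_q$ in $[0,2^\beta)$ and distinct primes $p_1,\dots,p_q<2^\ell$, an addition machine
can compute all of the residues $w_i\bmod p_i$ in $O(\beta+q\ell^2)$ steps.
\end{lem}
\begin{proof}
Let $a\ge0$ and $a'\ge1$. With a table of repeated doublings, the product $aa'$ takes $O(1+\log a')$ steps, however long $a$ is,
and dividing $a$ by $a'$ with remainder takes $O(\log(2+a/a'))$ steps.

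Halve $\{1,\dots,q\}$ recursively. This gives a tree of intervals of depth at most $\ell$, since $q<2^\ell$.
For an interval $S$ with halves $S'$ and $S''$ put $P_S=\prod_{i\in S}p_i$ and $Z_S=\sum_{i\in S}w_iP_S/p_i$. Then
\[
P_S=P_{S'}P_{S''},\qquad Z_S=Z_{S'}P_{S''}+Z_{S''}P_{S'},
\]
and these can be evaluated in $O(|S|\ell)$ steps. So we obtain the values $P$ and $Z$ at the root in $O(q\ell^2)$ steps.
As $Z<q2^\beta P$, we can find $Z\bmod P$ in $O(\beta+\ell)$ steps. Passing from $Z\bmod P_S$ to $Z\bmod P_{S'}$ and $Z\bmod P_{S''}$ takes
$O(|S|\ell)$ steps, so after $O(q\ell^2)$ further steps we know $Z\bmod p_i$ for all $i$. Now $Z\equiv w_iP/p_i\pmod{p_i}$. Repeating the
computation with all $w_i=1$ gives the nonzero residues of $P/p_i$ modulo $p_i$. We divide by them using Euclid's algorithm, in
$O(\ell^2)$ steps each.
\end{proof}

\section{2SAT}
\label{2sat}

The {\em implication graph} $G_\fo$ has the $N=2n$ literals as vertices, and arcs $\bar u\to v$ and $\bar v\to u$ for each
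clause $u\vee v$ of $\fo$. Thus the presence of any given arc is recorded by one coordinate of $y^\fo$. Number the strong
components so that no arc leads to a component with a smaller number. By~\cite{APT79}, $\fo$ is unsatisfiable if and only if some $x_i$ and
$\bar x_i$ lie in the same component. Otherwise we satisfy $\fo$ by making true, for each $i$, whichever of $x_i$ and $\bar x_i$ has the larger
number. Such a numbering is found by one depth-first search of $G_\fo$ and one of its reverse~\cite{Sh81}.

We begin by observing that a single commodity already gives quadratic size. Let $M=N(N-1)$, and take variables $f_{uv},h_{uv}$ for each of the $M$ ordered pairs of
distinct literals. Consider the LP
\begin{equation}
\label{circ}
\begin{array}{ll}
\max&\displaystyle\sum_{uv\in G_\fo}f_{uv}-(M+1)\sum_{uv\notin G_\fo}(f_{uv}+h_{uv})\\[3ex]
\text{s.t.}&\displaystyle\sum_{v\ne u}(f_{uv}+h_{uv})=\sum_{v\ne u}(f_{vu}+h_{vu})\quad\text{for all }u,\\[3ex]
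&0\le f_{uv}\le1,\quad 0\le h_{uv}\le M\quad\text{for all }u\ne v.
\end{array}
\end{equation}
It uses the device of Freund et al.~\cite{FRT85} for finding a point of maximum support in a cone.

\begin{pro}
\label{quadratic}
The LP (\ref{circ}) is a compact LP for 2SAT of size $O(n^2)$, with an affine objective and a totally unimodular constraint matrix.
\end{pro}
\begin{proof}
The constraints describe bounded circulations in a digraph with doubled arcs, so the matrix is totally unimodular and the vertices are integral.
A vertex that uses a pair outside $G_\fo$ has negative value, whereas the origin has value zero. So every optimum solution is a circulation
in $G_\fo$, and it vanishes outside the set $C$ of arcs that lie on directed cycles. The sum of one cycle through each arc of $C$ is a
circulation with values between $1$ and $M$ on $C$. Hence the optimum value is $|C|$, and in every optimum solution $f$ is the incidence vector of $C$.
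The connected components of $C$, viewed as an undirected graph on the literals, are the strong components of $G_\fo$. Undirected connectivity can be
decided in logarithmic space~\cite{Re08}, which gives condition (c). Conditions (a) and (b) are clear.
\end{proof}

To go much further with an affine objective we need long coefficients, as we now show. Say that an LP {\em separates} 2SAT if it has an optimum
solution for each $\fo$, and no point is optimum for both a satisfiable and an unsatisfiable formula. This is necessary if
the answer is to be obtained from an arbitrary optimum point alone.

\begin{pro}
\label{lower}
Suppose that an LP with $d$ variables, $m$ inequalities and a real affine objective separates 2SAT. Then $d+m=\Omega(n)$.
If the entries of every $c_\fo$ are integers of absolute value less than $2^\beta$, then $d\ge\binom n2/(\beta+1)$.
\end{pro}
\begin{proof}
For a set $E$ of pairs $i<j$, let $c_E$ be the objective of the formula with clauses $x_i\vee x_j$, $ij\in E$. Adding the clauses
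$\bar x_i\vee\bar x_i$ and $\bar x_j\vee\bar x_j$ makes this formula unsatisfiable exactly when $ij\in E$. It changes the objective to
$c_E+\delta_{ij}$, where $\delta_{ij}$ does not depend on $E$. So the sets of optimum solutions for the objectives $c_E+\delta_{ij}$ determine $E$.
In particular the $2^{\binom n2}$ vectors $c_E$ are distinct, which proves the second statement.

For the first we count sign patterns, as is usual in bounding a VC dimension. Extend each linearly independent set of rows of $A$ to a basis of $\RR^d$, and
take the $d$ coordinate functionals of this basis. A feasible point is optimum for $c$ if and only if $c$ is a nonnegative combination of linearly independent rows
that are tight at the point. So the signs of these at most $d2^m$ functionals at $c$ determine the set of optimum solutions. It follows that $E$ is determined by the
signs at $c_E$ of at most $F=\binom n2d2^m$ affine functions. An arrangement of $F$ hyperplanes in $\RR^d$ has at most
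$\sum_{i\le d}2^i\binom Fi\le(2F+1)^d$ faces. Hence $\binom n2=O(d(m+\log d+\log n))$, and so $d+m=\Omega(n)$.
\end{proof}

We now develop the algorithm to which Proposition~\ref{simulate} will be applied. Fix an integer $r$ with $1\le r\le n^{1/3}$, put
$\ell=\lceil\log_2N\rceil+2$, and let $G$ be any digraph on the vertices $1,\dots,N$. During a depth-first search of all of $G$, call a vertex {\em live} if it has not
yet been visited, and let the {\em time} be the number of vertices visited so far. The search consults $G$ only through at most $2N$
queries, each of which asks for a live out-neighbour of a given vertex, if there is one. Its other work takes $O(N)$ steps.

To answer the queries, each vertex $u$, visited or not, keeps a list $L(u)$ of out-neighbours. The list starts empty and only grows.
The {\em load} of a vertex is the number of lists that contain it. Each vertex also has a {\em grade} and a {\em base}, both initially zero.
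To {\em serve} $u$, we order its live out-neighbours by grade, breaking ties by vertex number, take the first $2r$, and insert in $L(u)$ those that are not yet there.
If there are fewer than $2r$ we take them all and declare $u$ {\em complete}.

Whenever the time reaches a multiple of $r$, including zero, the search pauses. We then serve each vertex that is not complete and has fewer than $r$
live vertices in its list. These vertices are served in {\em batches} of $r$, of which the last may be smaller. Grades do not change during a batch.
After each batch, every vertex whose load exceeds $1+\frac1{2\ell}$ times its base is {\em promoted}: its grade goes up by one and its load becomes its new base.

After a pause, every vertex that is not complete has at least $r$ live vertices in its list, and one of them stays live until the next pause. The list of a complete
vertex contains all of its live out-neighbours. So every query can be answered from the lists. Note that no list ever has more than $3r$ live members.
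Note also that a vertex of grade $g\ge1$ has base at least $(1+\frac1{2\ell})^{g-1}\ge2^{(g-1)/(2\ell)}$ and at most $N$, so all grades are less than $2\ell^2$.
The purpose of the grades is to keep the lists from being filled again and again with vertices that are about to be visited.

\begin{lem}
\label{lists}
During the whole search there are at most $14Nr\ell^3$ insertions and $O(N\ell^3/r)$ batches.
\end{lem}
\begin{proof}
Let $\Lambda_v$ be the final load of $v$, so that $\Lambda=\sum_v\Lambda_v$ is the number of insertions. Define $\tau_v\in\{1,\dots,N\}$ by the condition that
$v$ is live at time $t$ if and only if $t<\tau_v$. Consider an insertion of $v$ at time $t$. Its {\em grade} is the grade of $v$ at that moment. Let $s\le t$
be the time at which $v$ reached this grade, with $s=0$ for grade zero. Call the insertion {\em late} if $\tau_v-t\le t-s$, and {\em early} otherwise.

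We count the late insertions by the vertex inserted. Suppose that $v$ has late insertions at times $t$ and $t'$, the second of a higher grade. That grade was reached
at time $t$ or later, so $\tau_v-t'\le t'-t$, that is, $\tau_v-t'\le(\tau_v-t)/2$. Since these differences lie between $1$ and $N$, at most $\ell$ grades contain late insertions of $v$.
At the start of any batch the load of $v$ exceeds its base by at most $\Lambda_v/(2\ell)$, and the batch adds at most $r$ to the load. So $v$ has at most
$\Lambda_v/(2\ell)+r$ insertions of each grade. Summing over $v$, there are at most $\Lambda/2+Nr\ell$ late insertions.

We count the early insertions by list and grade. Fix $u$ and $g$, and let $t_0$ be the time of the first insertion of grade $g$ in $L(u)$.
At most $2r$ insertions in $L(u)$ are made at time $t_0$. Suppose that $v$ is inserted in $L(u)$ with grade $g$ at a time $t>t_0$. When $u$ was served at time $t_0$,
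the vertex $v$ was a live out-neighbour of $u$ and was passed over, while a vertex of grade $g$ was taken. So $v$ had grade at least $g$ then, and hence exactly $g$. Thus $s\le t_0$. If the insertion is
early we get $\tau_v-t>t-t_0$, that is,
\[
\tau_v~>~t_0+2(t-t_0).
\]
Among these early insertions consider the ones with $2^i\le t-t_0<2^{i+1}$. They all have $\tau_v>t_0+2^{i+1}$, so all of their vertices are still live just after the last of them is
made. Hence there are at most $3r$ of them. There are at most $\ell-1$ possible values of $i$, so $L(u)$ receives at most $3r\ell$ early insertions of grade $g$.
Summing over $u$ and $g$, there are at most $6Nr\ell^3$ early insertions.

We have shown that $\Lambda\le\Lambda/2+Nr\ell+6Nr\ell^3$, and so $\Lambda\le14Nr\ell^3$. Each service either makes a vertex complete or makes more than $r$ insertions, so there are
at most $N+\Lambda/r=O(N\ell^3)$ services. Each of the at most $N/r+1$ pauses has at most one batch with fewer than $r$ services. The bound on the number of batches follows.
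\end{proof}

Next we encode $G$ so that a batch can be served quickly. Take a complete binary tree whose leaves, from left to right, are the pairs $(g,v)$ with
$0\le g<2\ell^2$ and $1\le v\le N$ in lexicographic order, followed by unused leaves up to the next power of two. It has $O(N\ell^2)$ nodes and depth $O(\ell)$.
Order the pairs $(u,\nu)$, where $u$ is a vertex and $\nu$ is a node, by decreasing depth of $\nu$, then from left to right, then by $u$. Assign to them
the successive primes greater than $N$, and denote these by $p(u,\nu)$. By Chebyshev's bound they have $O(\ell)$ bits. If $\nu'$ is the parent of $\nu$ then $p(u,\nu)<p(u,\nu')$.

Split the vertices into $\lceil N/r^2\rceil$ {\em groups} of $r^2$ consecutive vertices, of which the last may be smaller. For $u$ in the group $U$ put
\[
\Pi(u,\nu)~=\prod_{u'\in U\setminus\{u\}}p(u',\nu).
\]
This number is invertible modulo $p(u,\nu)$, and it is zero modulo $p(u',\nu)$ for the other $u'\in U$. The {\em code} of $G$ consists of the following integers, stored as arrays.
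\begin{enumerate}[(1)]
\item The numbers $N$ and $r$, and the $N$ primes that belong to the root.
\item For each group $U$ and each node $\nu$ with a parent $\nu'$, the number $\pi(U,\nu)=\sum_{u\in U}\alpha_u\Pi(u,\nu')$. Here $0\le\alpha_u<p(u,\nu')$
is determined by $\alpha_u\Pi(u,\nu')\equiv p(u,\nu)\pmod{p(u,\nu')}$.
\item For each group $U$, each leaf $(g,v)$, and each node $\nu$ on the path from this leaf to the root, the number
\[
e(U,\nu,v)~=\sum_{u\in U:~uv\in G}\Pi(u,\nu).
\]
\end{enumerate}
The code has $O(N^2\ell^3/r^2)$ entries of $O(r^2\ell)$ bits each. Parts (1) and (2) do not depend on $G$, and part (3) is linear in its adjacency matrix.
Part (2) is needed because there are too many primes to list one by one. It lets us recover each prime from that of the parent:
\begin{equation}
\label{child}
p(u,\nu)~=~\pi(U,\nu)\bmod p(u,\nu')\qquad\text{for }u\in U.
\end{equation}

\begin{lem}
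\label{search}
Given the code of $G$, an addition machine can carry out a depth-first search of $G$, trying the starting vertices in any prescribed order,
with $O(N^2\ell^6/r^2)$ steps and cells.
\end{lem}
\begin{proof}
Say that a live vertex $v$ of grade $g$ {\em sits} at the leaf $(g,v)$. Let $\kappa(u,\nu)$ be the number of live out-neighbours of $u$ that sit in the subtree of $\nu$.
For each group $U$ and node $\nu$ the machine maintains
\[
w(U,\nu)~=~\sum_{u\in U}\kappa(u,\nu)\,\Pi(u,\nu).
\]
Since $0\le\kappa(u,\nu)\le N<p(u,\nu)$, for $u\in U$ we have
\begin{equation}
\label{positive}
\kappa(u,\nu)>0\quad\text{if and only if}\quad w(U,\nu)\bmod p(u,\nu)\ne0 .
\end{equation}
A vertex $v$ enters a leaf at the start, changes leaf when it is promoted, and leaves the tree when it is visited. When it enters or leaves a leaf, we add $e(U,\nu,v)$ to $w(U,\nu)$, or subtract it,
for all $U$ and all $\nu$ on the path from that leaf to the root. Each leaf is entered and left at most once. Allowing $O(\ell)$ steps to compute an array index, all of these updates
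take $O(N^2\ell^4/r^2)$ steps.

To serve a batch we descend the tree one level at a time, for all vertices of the batch together. Call $\nu$ {\em positive for $u$} if $\kappa(u,\nu)>0$.
For each $u$ in the batch we keep the leftmost $2r$ positive nodes of the current level, or all of them if there are fewer, together with their primes $p(u,\nu)$. At the root the primes are part of the
code, and one application of Lemma~\ref{residues} performs the tests (\ref{positive}). A positive inner node has a positive child, and the parent of a positive node is positive. So the nodes to be kept on the next level are among the
children of those kept now. By (\ref{child}), one application of Lemma~\ref{residues} gives the primes of all the left children and a second gives those of all the right children.
A third performs the tests (\ref{positive}) on the children. In each application the moduli belong to distinct pairs $(u,\nu)$, so they are distinct primes. There are at most $4r^2$ of them, and the
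numbers to be reduced have $O(r^2\ell)$ bits. So a level takes $O(r^2\ell^2)$ steps. The leaves kept for $u$ give exactly the out-neighbours that its service requires.
Thus a batch takes $O(r^2\ell^3)$ steps, and by Lemma~\ref{lists} all batches take $O(Nr\ell^6)$ steps.

The remaining bookkeeping is cheaper. We store the live part of each $L(u)$ as a doubly linked list, with its length, and give each vertex pointers to its occurrences. Visiting a vertex
removes its occurrences. When a length falls to $r-1$, the owner of the list is queued for the next pause unless it is complete. Initially all vertices are queued. During a service we avoid
duplicates by marking the current members of the list in a scratch array. Only the vertices inserted in a batch can be promoted after it. All of this takes $O(\ell)$ steps per insertion and $O(r)$ per service.

Since $r^3\le N$ we have $Nr\le N^2/r^2$, and the bound on the number of steps follows. The arrays, lists and scratch tables fit in an initial segment of the memory whose length obeys the same bound.
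\end{proof}

We can now state the main result.

\begin{thm}
\label{main}
There is a compact LP for 2SAT on $n$ variables with $O(n^{4/3}\log^{10}n)$ variables and constraints. More generally, for each integer $r$ with $1\le r\le n^{1/3}$ there is one of size
\[
O\big((n^2/r^2)\log^{10}n\big)
\]
whose constraints can be constructed in polynomial time and whose objective is affine, with integer coefficients of $O(r^2\log n)$ bits.
For every formula $\fo$ an optimum solution exists. In each optimum solution a fixed coordinate equals one if $\fo$ is satisfiable and zero if it is not.
In the first case $n$ further fixed coordinates form a satisfying assignment. In the second case $O(n\log n)$ fixed coordinates give, in binary, paths in $G_\fo$ from some $x_i$ to $\bar x_i$ and back.
\end{thm}
\begin{proof}
Consider the following addition machine, whose input is the code of $G_\fo$ followed by the code of its reverse. It numbers the strong components by two depth-first searches, and so decides
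whether $\fo$ is satisfiable. If so, it reads an assignment from the numbering. If not, it picks $x_i$ in the same component as $\bar x_i$ and finds the two paths by two more searches of $G_\fo$,
started at $x_i$ and at $\bar x_i$. By doubling and adding, it assembles the answer and the certificate into one integer of $O(n\log n)$ bits with a fixed layout.
By Lemma~\ref{search} the machine runs within $T=O((n^2/r^2)\log^6n)$. Proposition~\ref{simulate}, with $\beta=O(r^2\log n)$, gives an LP of the stated size whose optimum solutions are as described.
Its objective consists of a one, the two codes, and zeros, so it is affine.

Condition (c) amounts to looking at one coordinate, and it remains to check (b). Each $p(u,\nu)$ has $O(\log n)$ bits, so it can be found in $O(\log n)$ space by counting primes with trial division.
Each $\alpha_u$ can be found by trying all values, working modulo $p(u,\nu')$. Every entry of a code is then a sum of at most $r^2$ products of at most $r^2$ such numbers.
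Iterated sums and iterated products of integers can be computed in logarithmic space~\cite{HAB02}, and so can a composition of a fixed number of such maps. Hence (b) holds.
The first sentence of the theorem is the case $r=\lfloor n^{1/3}\rfloor$.
\end{proof}

The LP of Theorem~\ref{main} separates 2SAT. By Proposition~\ref{lower}, any LP that does so with an affine objective whose coefficients are integers of $O(r^2\log n)$ bits has
$\Omega(n^2/(r^2\log n))$ variables. So for every $r$ in the stated range the size is optimal for this length of coefficient, up to a factor $O(\log^{11}n)$.
Unlike the flow formulation of~\cite{AT17}, our LP shows a satisfying assignment directly. This does not conflict with the extension complexity of $Q_n$, because only one assignment is
produced for each formula.

\section{Connections to matchings and open problems}
\label{remarks}

Avis and Tiwary end their paper with two matching problems. In the stable matching problem each of $2n$ people ranks all of the others, and we ask for a perfect matching in which no two people
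prefer each other to their partners. For this problem they obtain a compact LP of size $O(n^4\log n)$ from~\cite{ABTW}. For the perfect matching problem on $n$ vertices they obtain
$O(n^{4.5}\log n)$, and they ask whether this can be lowered substantially. Both bounds can be. No packing is involved, so the following is essentially a polyhedral counterpart of the simulation in~\cite{He23}.

\begin{pro}
The stable matching problem has a compact LP of size $O(n^2\log^5n)$, and the perfect matching problem has one of size $O(n^{2.5}\log^5n)$.
\end{pro}
\begin{proof}
The algorithms of Irving~\cite{Ir85} and of Micali and Vazirani~\cite{MV80} solve these problems in time $O(n^2)$ and $O(n^{2.5})$ respectively, with $O(n^2)$ words of $O(\log n)$ bits.
An addition machine can perform any of the usual arithmetic and bitwise operations on such words in $O(\log n)$ steps. Apply Proposition~\ref{simulate}.
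The objective merely lists $n$ and the preferences or the adjacency matrix, and the answer is one coordinate of the optimum solution. So (b) and (c) hold.
\end{proof}

These two LPs are generated from programs. The question in~\cite{AT17} of finding direct formulations, comparable to (\ref{circ}), is not settled by them.

For 2SAT, the least size of a separating LP with an affine objective lies between $\Omega(n)$ and $O(n^{4/3}\log^{10}n)$. Our exponent comes from balancing
about $n^2/r^2$ packed numbers against about $nr$ insertions, and we do not know whether it is the true one. It would also be interesting to know whether an objective that is computable in logarithmic space,
but is not affine, allows size $n^{2-\varepsilon}$ with coefficients of $O(\log n)$ bits.

\end{document}
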